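# Restoring the Communication-Privacy-Accuracy Tradeoff: The Exact Cost of Emulating the Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider distributed mean estimation in which $N$ users send locally private, discrete-valued messages and share no randomness with the server. Jin et al. showed that, in high dimension $d$, their ternary compressor matches the Gaussian mechanism in both $f$-differential privacy and mean square error, at any sparsity ratio. We ask whether a discrete message can replace the Gaussian mechanism for every purpose. That is, can the server convert it into an output of that mechanism, with vanishing error in total variation? For the ternary compressor and the binomial mechanism the answer is no, and we compute the limiting error. We then determine the cost of the task over all mechanisms. Emulating the $\mu$-GDP Gaussian mechanism from $\nu$-GDP messages, for fixed $\nu>\mu$, takes
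$$(1+o(1))\,\frac{d}{2N}\log_2\frac{\nu^2}{\nu^2-\mu^2}$$
bits per user. We also find the sharp cost for every growing privacy budget, down to $\frac{\mu}{2}\sqrt{d/N}$ nats when no privacy is required.

## 1 Introduction

Federated data analytics calls for messages that are both short and private. The Gaussian mechanism is the usual benchmark, but it outputs a real vector. Discrete substitutes include the binomial mechanism [3] and the ternary stochastic compressor of Jin et al. [1]. As $d\to\infty$, the latter attains the tradeoff function and the mean square error (MSE) of the Gaussian mechanism even when most of its output is zero. By these two measures, compression is free.

A server may need more than a small MSE. Confidence regions, likelihood-based estimators and denoisers rely on the distribution of the noise, and several compression schemes are designed to preserve it [7, 8]. There is a reason to hope that the ternary compressor already supplies this distribution. By Blackwell's theorem [5], two mechanisms on a *pair* of inputs with the same tradeoff function are post-processings of each other. The conversion may depend on the pair, however, and the server needs one conversion for all inputs.

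**Our contributions.** We say that messages *emulate* the Gaussian mechanism if such a conversion exists with vanishing error.

- We compute the limiting conversion error between any two regular coordinatewise mechanisms (Section 4). The ternary compressor emulates no Gaussian mechanism, however noisy. As it becomes sparse, the best conversion does no better than ignoring the message.
- We give a codebook compressor that emulates the Gaussian mechanism and satisfies Gaussian differential privacy (GDP) exactly (Section 5).
- We prove converses that match this compressor in the leading constant (Section 6). With $b=Rd$ bits per user and $\nu$-GDP messages, the infimum of the MSE over the Gaussian mechanisms that can be emulated is
$$\frac{4d}{N\nu^2}\cdot\frac{1}{1-2^{-2NR}}. \tag{1}$$

The first factor in (1) is the MSE of the uncompressed Gaussian mechanism, and the second is the price of compression. Thus emulation is free if and only if the number of bits per coordinate tends to infinity.

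## 2 Related Work

The tradeoff between communication, privacy and MSE is studied in [4] under pure differential privacy (DP) and in [1] under $f$-DP. With shared randomness, one can also preserve the output distribution. Gaussian errors are obtained from randomized quantizers in [7], minimal random coding is used in [9], and [8] simulates arbitrary local randomizers exactly. Feldman and Talwar [10] dispense with shared randomness by sending a pseudorandom seed, which gives computational indistinguishability. Our converse shows that, for the Gaussian mechanism, short private messages cannot give statistical indistinguishability.

The closest work is that of Bang and Lee [11], who study exact simulation of RAPPOR from private messages. In a 128-bit instance without shared randomness, they find that 14 bits reproduce the output law, while at least 124 are needed to retain the original privacy bound. We allow approximate simulation and any loss in privacy, and we obtain the whole asymptotic tradeoff for the Gaussian mechanism.

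Without privacy, the rate needed to synthesize a fixed memoryless channel is Wyner's common information [12, 13]. This is applied to locally private outputs in [14]. These coding theorems do not cover our setting, in which the message itself must be private and the channel varies with $d$ and carries bounded total information.

We borrow several techniques. Our compressor is a clipped likelihood encoder [13], with the selection rule also used in [9, 10]. Its analysis adapts soft covering for several senders [15] and with high probability [16]. The quantity $\Delta$ in Theorem 1 is a barycentric transport cost [17, 18]. One converse uses a second-moment argument in the style of Diaconis and Freedman [19]. The other studies inner products on rectangles, as in lower bounds for Gap-Hamming [20]. Deficiency between *tradeoff functions* is used to compare mechanisms in [21]. That pairwise comparison does not detect the gaps found here.

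## 3 Problem Setup and Preliminaries

### 3.1 Problem Setup

User $i\in\{1,\dots,N\}$ holds $x_i\in[-c,c]^d$, where $c=1/\sqrt d$, and sends $W_i=\mathcal M_i(x_i)$. Each message takes at most $K$ values and costs $b=\log_2K$ bits. The parties may agree on deterministic tables in advance and use unlimited private randomness, but they share no randomness.

The Gaussian mechanism is $\mathcal G_\mu(x)=\mathcal N(x,\sigma^2I)$ with $\sigma=2/\mu$. Averaging $N$ such reports gives $\mathcal N(\bar x,\sigma^2I/N)$, where $\bar x$ is the mean input, with MSE $4d/(N\mu^2)$. All limits are taken as $d\to\infty$ with $N$ and $\mu>0$ fixed. Our lower bounds use only the vertices of the cube, and the proposed compressor works on the whole unit ball.

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. We write $\gamma=\mathcal N(0,I_d)$, and $|\cdot|$ for the Euclidean norm.

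### 3.2 $f$-Differential Privacy

Let $T(P,Q)(\alpha)$ be the smallest type II error of a level-$\alpha$ test of $P$ against $Q$. Such tradeoff functions are convex, continuous and nonincreasing [2].

**Definition 1.** A mechanism is *$f$-DP* if $T(\mathcal M(x),\mathcal M(x'))\ge f$ for all inputs $x,x'$. It is *asymptotically $f$-DP* if this holds up to an additive $o(1)$, uniformly in $x,x'$ and $\alpha$. The case $f=G_\nu$, where $G_\nu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\nu)$, is called *$\nu$-GDP*.

We use three facts from [2]. The mechanism $\mathcal G_\mu$ is $\mu$-GDP. A composition of $N$ mechanisms that are $\nu$-GDP is $\sqrt N\nu$-GDP. Finally, $\nu$-GDP is equivalent to $(\epsilon,\delta_\nu(\epsilon))$-DP for all $\epsilon\ge0$, where $\delta_\nu(\epsilon)=\mathbb E(1-e^{\epsilon-V})_+$ with $V\sim\mathcal N(\nu^2/2,\nu^2)$. In particular,
$$(1-e^{-1})\,\bar\Phi\Big(\frac{\epsilon+1}{\nu}-\frac\nu2\Big)\le\delta_\nu(\epsilon)\le\bar\Phi\Big(\frac\epsilon\nu-\frac\nu2\Big). \tag{2}$$

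### 3.3 Emulation

**Definition 2.** The *deficiency* [6] of $\mathcal M$ relative to $\mathcal M'$ is
$$\operatorname{def}(\mathcal M,\mathcal M')=\inf_{\mathcal D}\sup_x\operatorname{TV}\big(\mathcal D(\mathcal M(x)),\mathcal M'(x)\big),$$
where $\mathcal D$ ranges over all randomized decoders. The users *emulate* $\mathcal G_\mu$ if the deficiency of $(W_1,\dots,W_N)$ relative to $\mathcal N(\bar x,\sigma^2I/N)$, over all inputs $(x_1,\dots,x_N)$, tends to zero.

Emulation transfers every guarantee for a bounded loss from the Gaussian estimate to the messages. We say that it *costs* $B_d$ bits if $(1+\kappa)B_d$ bits suffice for every fixed $\kappa>0$, and $(1-o(1))B_d$ bits are necessary.

## 4 Tight Emulation Analysis for Existing Discrete-Valued Mechanisms

In this section $N=1$.

**Definition 3.** A mechanism is *regular with score $s$* if it treats the coordinates independently and maps an input coordinate $t\in[-c,c]$ to an output with density $1+t(s+e_{d,t})$ with respect to a law $P$ on $\mathbb R$. Here $P$ and $s\in L^2(P)$ do not depend on $d$, and $\sup_t\|e_{d,t}\|_{L^2(P)}\to0$.

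The following mechanisms are regular.

- **Gaussian mechanism.** After division by $\sigma$, it has $P=\mathcal N(0,1)$ and $s(z)=\mu z/2$.
- **Ternary compressor [1].** It outputs $\pm1$ with probabilities $(A\pm t)/(2B)$, and $0$ otherwise. Fix $r=A/B\in(0,1]$ and set $AB=c^2+4/\nu^2$, which makes it asymptotically $\nu$-GDP [1, Theorem 5]. Its score is $s(z)=\nu z/(2\sqrt r)$.
- **Binomial mechanism [3].** It outputs $\mathrm{Binom}(M,\frac{A+t}{2A})$. For fixed $M$ and $A=2\sqrt M/\nu$, its score is $s(k)=\nu(2k-M)/(2\sqrt M)$.

**Theorem 1.** *Let $\mathcal M,\mathcal M'$ be regular, and let $q,q'$ be the quantile functions of their scores under their reference laws. Then*
$$\lim_{d\to\infty}\operatorname{def}(\mathcal M,\mathcal M')=2\Phi(\Delta/2)-1,$$
*in which*
$$\Delta=\sup\Big\{\int_0^1\psi\,(q'-q):\ \psi\text{ nondecreasing},\ \int_0^1\psi^2\le1\Big\}.$$

Scores have mean zero, so $\Delta=0$ if and only if $\int_u^1q'\le\int_u^1q$ for all $u$. This fails when $q$ is bounded and $q'$ is Gaussian. Hence neither of the two discrete mechanisms above emulates $\mathcal G_\mu$ for any $\mu>0$.

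**Example 1 (Sign compressor).** Take $r=1$ and the target $\mathcal G_\mu$. In the variable $z=\Phi^{-1}(u)$, we have $q'-q=\psi^*-\omega$, where
$$\psi^*=\tfrac12\operatorname{sign}(z)(\mu|z|-\nu)_+,\qquad\omega=\tfrac12\operatorname{sign}(z)(\nu-\mu|z|)_+.$$
Every nondecreasing $\psi$ has $\int\psi\omega\ge0$, with equality at $\psi^*$. Therefore $\Delta^2=\frac14\mathbb E(\mu|Z|-\nu)_+^2$ for a standard normal $Z$. At $\mu=\nu=2$, the limiting deficiency is about $0.154$.

**Example 2 (Sparsification).** Let $\rho_r=2\varphi(\Phi^{-1}(1-r/2))/\sqrt r$, so that $\int qq'=\rho_r\mu\nu/4$. For $\mu=\nu$,
$$(1-\rho_r)\mu/2\le\Delta\le\mu/2.$$
The lower bound uses $\psi\propto q'$, and the upper bound uses $\int\psi q\ge0$. As $r\to0$ we have $\rho_r\to0$, so the limiting deficiency tends to $2\Phi(\mu/4)-1$. This is the error of a server that discards the message and outputs $\mathcal G_\mu(0)$.

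## 5 The Proposed Codebook Compressor

Fix $a>\mu/2$ and clipping levels $L,L'\ge0$. Define
$$\ell_x(u)=e^{a\langle x,u\rangle-a^2|x|^2/2},\qquad g_x(u)=\min\{e^L,\max\{e^{-L'},\ell_x(u)\}\},\qquad\rho=\frac{\mu}{2a}.$$

> **Algorithm 1: Codebook Compressor**
>
> **Setup.** User $i$ has a fixed public codebook $u_{i,1},\dots,u_{i,K}\in\mathbb R^d$.
>
> **Privatization.** On input $x$, user $i$ sends $w$ with probability $p_{i,x}(w)\propto g_x(u_{i,w})$.
>
> **Decoding.** The server draws $Z\sim\gamma$, computes $Y=\frac{\rho}{\sqrt N}\sum_iu_{i,W_i}+\sqrt{1-\rho^2}\,Z$, and outputs $\sigma Y/\sqrt N$.

If the selected codewords had laws $\mathcal N(ax_i,I)$, the output would have exactly the target law. The server's noise conceals that the codebooks are finite. Smaller codebooks need more of this noise, which leaves less noise for the users to spend on privacy.

Let $J=-\frac d2\ln(1-\rho^2)$ and $\zeta=\sup_{|x|\le1}\|g_x-\ell_x\|_{L^1(\gamma)}$. Bounding the two clipped tails separately gives
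$$\zeta\le\bar\Phi(L/a-a/2)+e^{-L'}\bar\Phi(L'/a-a/2). \tag{3}$$

**Theorem 2.** *Suppose that $a,L,L'=O(\sqrt d)$, $\ln K=O(d)$, $\zeta\to0$ and $J\to\infty$. Suppose also that, for a fixed $\kappa>0$,*
$$\ln K\ge\max\{L+(1+\kappa)J/N,\ \ 2(L+L')+d^{1/3}\}. \tag{4}$$
*Then, for large $d$, there are codebooks with the following properties on the unit ball.*

1. *Algorithm 1 emulates $\mathcal G_\mu$.*
2. *$e^{-L'}/2\le Kp_{i,x}(w)\le2e^L$ for all $i,x,w$.*
3. *Each message is $\big(\epsilon,\ \delta_{2a}(\epsilon)+4e^\epsilon(\zeta+e^{-d^{1/4}})\big)$-DP for all $\epsilon\in[0,d]$.*

For fixed $a$ and $\nu>2a$, a vanishing probability of sending a uniformly random index turns these guarantees into exact $\nu$-GDP (Appendix B.4).

## 6 The Communication-Privacy-Accuracy Tradeoff of Emulation

We begin with a converse for one user. It assumes only asymptotic privacy, which is what a central limit theorem provides.

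**Theorem 3.** *Let $f$ be a tradeoff function with $f(0)=1$. Suppose that an asymptotically $f$-DP mechanism emulates $\mathcal G_\mu$, and that $R=\liminf b/d$ is finite. Then $R>0$ and*
$$f\le G_{\mu/\sqrt{1-2^{-2R}}}.$$

The proof extracts from the message a statistic that is asymptotically Gaussian, with the same mean as the emulated output and a smaller variance. The bound is attained by Algorithm 1.

**Theorem 4.** *For fixed $\nu>\mu$, emulating $\mathcal G_\mu$ from $N$ messages that are each $\nu$-GDP costs*
$$\frac{d}{2N}\log_2\frac{\nu^2}{\nu^2-\mu^2}\quad\text{bits per user}.$$
*For $\nu=\mu$, emulation is possible if and only if $b/d\to\infty$. For $\nu<\mu$, it is impossible.*

Solving for $\mu$ gives (1). Sublinear communication thus requires a growing privacy budget, and the next result gives the cost in that regime.

**Theorem 5.** *Let $\nu=\nu_d\to\infty$, with $\nu_d=\infty$ allowed. Emulating $\mathcal G_\mu$ from $N$ messages that are each $\nu$-GDP costs $\Lambda/\ln2$ bits per user, in which*
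$$\Lambda=\min_{0<I\le\nu^2/2}\Big(I+\frac{\mu^2d}{16NI}\Big)=\begin{cases}\dfrac{\nu^2}{2}+\dfrac{\mu^2d}{8N\nu^2},&\nu^2\le\dfrac\mu2\sqrt{d/N},\\[2ex]\dfrac\mu2\sqrt{d/N},&\text{otherwise}.\end{cases}$$
*The same holds for $(\epsilon,0)$-DP messages with $\epsilon\to\infty$, with $\epsilon$ in place of $\nu^2/2$.*

**Remark 1 (Order of limits).** For large fixed $\nu$, Theorem 4 gives about $\mu^2d/(2N\nu^2)$ nats. This is four times the corresponding term in Theorem 5. When $\nu\to\infty$, a lower clipping level of vanishing total mass allows $a\approx\nu$ in Algorithm 1. At fixed $\nu$, vanishing error limits us to $a\approx\nu/2$.

**Remark 2 (No privacy).** For $N=1$, the value $\mu\sqrt d/2$ agrees to first order with $d$ times the Gaussian common information $\frac12\ln\frac{1+\varrho}{1-\varrho}$ [22], evaluated at $\varrho=\mu/(2\sqrt d)$. A bounded privacy budget raises the cost from order $\sqrt d$ to order $d$.

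**Remark 3 (Shared randomness).** For one user, a shared seed can be regarded as part of the message. If the seed and message are jointly $\nu$-GDP, the lower bound of Theorem 4 therefore applies to their total length.

## 7 Limitation

The results are asymptotic in $d$ with $N$ fixed, and they measure communication by alphabet size rather than expected length. The codebooks are nonexplicit and of superpolynomial size, so an efficient scheme attaining (1) remains to be found. Emulation is a stronger requirement than small MSE, and the MSE guarantees of [1] are unaffected.

## 8 Conclusion

Matching the tradeoff function and the MSE of the Gaussian mechanism does not let a server reproduce its output. We computed the discrepancy for regular coordinatewise mechanisms and found the communication needed to remove it. Without shared randomness, accuracy again depends on communication, through the factor $(1-2^{-2Nb/d})^{-1}$.

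---

# Supplementary Material

## A Tools for a Generic Discrete-Valued Mechanism

Put $m=\mu/2$ and rescale the target to unit variance, so that $\mathcal G_\mu(x)=\mathcal N(mx,I)$. In the lower bounds, $\xi$ is uniform on $\{\pm1\}^d$, and
$$X=c\xi,\qquad W=\mathcal M(X),\qquad Y=\mathcal D(W).$$
Thus $X$ and $Y$ are independent given $W$.

**Lemma 1.** *If $\mathcal D\circ\mathcal M$ approximates $\mathcal G_\mu$ with vanishing error, then $\langle X,Y\rangle\Rightarrow\mathcal N(m,1)$ and the law of $Y$ is within $o(1)$ of $\gamma$ in total variation.*

*Proof.* The pair $(X,Y)$ is within $o(1)$ of $(X,mX+Z)$, with $Z\sim\gamma$ independent of $X$. For the latter pair, the inner product is $\mathcal N(m,1)$. Its second component has $\chi^2$-divergence $\cosh(m^2/d)^d-1\to0$ from $\gamma$. ∎

**Lemma 2.** *Let $V$ have density at most $e^I$ with respect to either $\gamma$ or the uniform law on $\{\pm1\}^d$. Then*
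$$|\mathbb EV|^2\le2I,\qquad\sum_{j<k}(\mathbb EV_jV_k)^2\le e^2(I+1)^2.$$

*Proof.* For $v=\mathbb EV$, Jensen's inequality gives $e^{|v|^2}\le\mathbb Ee^{\langle v,V\rangle}\le e^{I+|v|^2/2}$.

Next let $Q(z)=\sum_{j<k}(\mathbb EV_jV_k)z_jz_k$, and take norms under the reference law. Hypercontractivity gives $\|Q\|_p\le(p-1)\|Q\|_2$ for multilinear quadratics and $p\ge2$. This is [23, Theorem 9.21] for signs, and the Gaussian case follows by the central limit theorem. Hence
$$\|Q\|_2^2=\mathbb EQ(V)\le e^{I/p}\|Q\|_p\le e^{I/p}(p-1)\|Q\|_2.$$
Take $p=I+2$. ∎

**Lemma 3.** *Suppose that a mechanism with $K$ outputs has probabilities $\theta\le Kp_x(w)\le\theta e^\epsilon$ for all $x,w$, where $\theta>0$. Then it is $(\epsilon,0)$-DP and $\big(\sqrt{2\epsilon}+\sqrt{2\ln(1/\theta)}\big)$-GDP.*

*Proof.* The first claim is immediate. Let a test $\phi$ have means $p,p'\in(0,1)$ under two inputs. We must bound $\Phi^{-1}(p)-\Phi^{-1}(p')$. Replacing $\phi$ by $1-\phi$ and exchanging the inputs preserves this difference, so we may assume $K^{-1}\sum_w\phi(w)\le1/2$. Then $1-p\ge\theta/2$, and hence $\Phi^{-1}(p)\le\sqrt{2\ln(1/\theta)}$.

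Let $z=\min\{\Phi^{-1}(p),0\}$. Comparing densities gives $\Phi(z-h)\le e^{-h^2/2}\Phi(z)$ for $h\ge0$. Since $p'\ge e^{-\epsilon}\Phi(z)$, we get $\Phi^{-1}(p')\ge z-\sqrt{2\epsilon}$. The two bounds give the claim. ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

Let $(P,s)$ and $(P',s')$ be the reference laws and scores. Inner products and norms of functions are in $L^2(P')$.

**Step 1: Duality.** Let $\mathcal C\subset L^2(P')$ consist of the functions $\mathbb E[s(W_0)\mid Y_0=\cdot\,]$ over all couplings of $W_0\sim P$ and $Y_0\sim P'$. This set is convex. If $\psi\in L^2(P')$ has quantile function $q_\psi$, the rearrangement inequality gives
$$h(\psi):=\sup_{v\in\mathcal C}\langle\psi,v\rangle=\int_0^1q_\psi\,q.$$
We claim that
$$\operatorname{dist}(s',\mathcal C)=\sup_{\|\psi\|\le1}\big(\langle\psi,s'\rangle-h(\psi)\big)=\Delta. \tag{5}$$
The first equality is Hilbert space duality. The supremum is at most $\Delta$ because $\langle\psi,s'\rangle\le\int q_\psi q'$.

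Conversely, take a nondecreasing function on $(0,1)$ and average it over each maximal interval on which $q'$ is constant. This preserves its integral against $q'$ and does not increase its norm. By Chebyshev's integral inequality, it does not increase its integral against $q$ either. The result is a nondecreasing function of $q'$, and the same function of $s'$ is admissible in (5). This proves the claim.

**Step 2: Upper bound.** Given $v\in\mathcal C$, apply the conditional law of $Y_0$ given $W_0$ to each coordinate. Conditional expectation contracts $L^2$, so the resulting mechanism is regular with reference law $P'$ and score $v$.

Consider inputs with $|x|\to\lambda\le1$. Under $P'^{\otimes d}$, the likelihood ratio of this mechanism is $\prod_j(1+V_j)$, where $V_j=x_j(v+e_{d,x_j})(Y_j)$ and $e$ denotes its remainder. Since $|x_j|\le d^{-1/2}$, in probability
$$\max_j|V_j|\to0,\qquad\sum_jV_j^2\to\lambda^2\|v\|^2,\qquad\sum_j\big(V_j-x_jv(Y_j)\big)\to0.$$
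The log-likelihood ratio is therefore $\sum_jx_jv(Y_j)-\lambda^2\|v\|^2/2+o_P(1)$. The same expansion holds for $\mathcal M'$, with $s'$ in place of $v$.

By Lindeberg's theorem, the two likelihood ratios converge jointly to those of two Gaussian shifts at distance $\lambda\|v-s'\|$. They and their limits have mean one, so they are uniformly integrable. The total variation thus tends to $2\Phi(\lambda\|v-s'\|/2)-1$. Apply this along subsequences of nearly worst inputs, and take the infimum over $v$.

**Step 3: Lower bound.** Assume $\Delta>0$. Fix a bounded $\psi$ with $\|\psi\|=1$ and any sequence of decoders. Let $e^\pm=(e_{d,c}\pm e_{d,-c})/2$, using the remainders of $\mathcal M$.

The coordinates $W_j$ of $\mathcal M(X)$ are independent with density $1+ce^-$. Hence $W$ has $\chi^2$-divergence $(1+o(1/d))^d-1\to0$ from $P^{\otimes d}$. Given $(W,Y)$, the signs $\xi_j$ are independent, with means
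$$\beta_j=\frac{c(s+e^+)(W_j)}{1+ce^-(W_j)}.$$
Since $d^{-1}\sum_je^\pm(W_j)^2\to0$ in probability, we have $\sum_j(\beta_j-cs(W_j))^2=o_P(1)$.

Consider $S=c\sum_j\xi_j\psi(Y_j)$. Given $(W,Y)$, its summands are independent and $O(c)$. Its conditional mean and variance are
$$\frac1d\sum_js(W_j)\psi(Y_j)+o_P(1)\qquad\text{and}\qquad\frac1d\sum_j\psi(Y_j)^2+o_P(1).$$
Let $E$ be the set of $y$ for which the empirical quantile function of $(\psi(y_j))_j$ is within $\eta_d$ of $q_\psi$ in $L^2$. Choose $\eta_d\to0$ slowly enough that $P'^{\otimes d}(E)\to1$. The empirical quantile function of $(s(W_j))_j$ tends to $q$ in $L^2$, in probability. On $\{Y\in E\}$, the conditional mean is therefore at most $h(\psi)+o_P(1)$, by rearrangement, and the variance is $1+o_P(1)$. The Berry–Esseen theorem gives
$$\mathbb P(Y\in E,\ S>t)\le\bar\Phi(t-h(\psi))+o(1).$$

The same computation for $\mathcal M'$ with the identity decoder shows that this event has limiting probability $\bar\Phi(t-\langle\psi,s'\rangle)$ under the target. Choose $t$ midway between $h(\psi)$ and $\langle\psi,s'\rangle$. The average total variation over inputs is then at least
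$$2\Phi\Big(\frac{\langle\psi,s'\rangle-h(\psi)}2\Big)-1-o(1).$$
Bounded functions are dense and $h$ is continuous and positively homogeneous, so (5) completes the proof. ∎

### B.2 Proof of Theorem 2

Draw all codewords independently from $\gamma$.

**Step 1: Expected error at fixed inputs.** In the *ideal law*, $u_i\sim\mathcal N(ax_i,I)$ independently, and $Y$ is decoded from $u=(u_1,\dots,u_N)$. Let $k(y\mid u)$ be the decoder's density and $\bar k$ the ideal density of $Y$, which is the rescaled target. For a nonempty set $U$ of users, let $k_U(y\mid u_U)$ be the ideal density of $Y$ given $(u_i)_{i\in U}$.

Put $\rho_U^2=\rho^2|U|/N$. Under the ideal law, $\ln(k_U/\bar k)$ is a sum of $d$ independent information densities of Gaussian pairs with correlation $\rho_U$. Its mean is $-\frac d2\ln(1-\rho_U^2)$, which is at most $|U|J/N$ by convexity. Its variance is $d\rho_U^2\le2J$. By Chebyshev's inequality, the set
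$$\mathcal T=\big\{(u,y):\ k_U(y\mid u_U)\le e^{(1+\kappa/2)|U|J/N}\,\bar k(y)\text{ for all }U\neq\emptyset\big\}$$
has ideal probability $1-O(1/J)$.

For $w\in\{1,\dots,K\}^N$, write $u_w=(u_{i,w_i})_i$. Define
$$H(u,y)=\mathbf 1_{\mathcal T}(u,y)\,k(y\mid u)\prod_i\min\{\ell_{x_i}(u_i),e^L\},$$
$$F(y)=K^{-N}\sum_wk(y\mid u_w)\prod_ig_{x_i}(u_{i,w_i}),\qquad F^\circ(y)=K^{-N}\sum_wH(u_w,y).$$
Then $F^\circ\le F$ and $\mathbb EF^\circ\le\bar k$. Moreover,
$$\int\mathbb EF\le(1+\zeta)^N,\qquad\int\mathbb EF^\circ\ge1-N\zeta-O(1/J).$$
Thus $\mathbb E\|F-F^\circ\|_1$ and $\|\mathbb EF^\circ-\bar k\|_1$ both tend to zero.

If $w,w'$ agree nowhere, their terms in $F^\circ$ are independent. Suppose they agree exactly on $U\ne\emptyset$. Integrating out the other codewords of $w'$ and using the definition of $\mathcal T$ gives
$$\mathbb E[H(u_w,y)H(u_{w'},y)]\le e^{|U|L}\,\mathbb E\big[H(u_w,y)\,k_U(y\mid(u_w)_U)\big]\le e^{|U|(L+(1+\kappa/2)J/N)}\,\bar k(y)^2.$$
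At most a fraction $K^{-|U|}$ of all pairs are of this kind. By (4),
$$\operatorname{Var}F^\circ(y)\le2^Ne^{-\kappa J/(2N)}\bar k(y)^2.$$
Integrating the square root shows that $\mathbb E\|F^\circ-\mathbb EF^\circ\|_1\to0$. Hence $\mathbb E\|F-\bar k\|_1\to0$, uniformly in the inputs.

The actual density of $Y$ is $F/\int F$. Its total variation from $\bar k$, which we call $\mathrm{Err}$, is at most $\|F-\bar k\|_1$.

**Step 2: All inputs at once.** Let $t=e^{-d^{1/4}}$. Every index has probability at most $e^{L+L'}/K$, so replacing one codeword changes $\mathrm{Err}$ by at most that amount. The two averages
$$\frac1K\sum_wg_x(u_{i,w}),\qquad\frac1K\sum_w\big(g_x(u_{i,w})-e^\epsilon g_{x'}(u_{i,w})\big)_+ \tag{6}$$
have summands in $[0,e^L]$. By McDiarmid's inequality and (4), each of these three quantities is within $t/2$ of its mean, except with probability at most $2\exp(-t^2e^{d^{1/3}}/(2N))$.

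Take nets of mesh $e^{-d}$ for the inputs and for $\epsilon\in[0,d]$. There are $e^{O(d^2)}$ combinations of net points, so with probability $1-o(1)$ all these estimates hold together.

With probability $1-o(1)$, all codewords also have norm at most $d$. Then $\ln g_x(u_{i,w})$ is $O(d^2)$-Lipschitz in $x$, and moving to the net changes each of the three quantities by $O(d^2e^{L-d})=o(t)$. The same bound holds for the means of (6), because $\mathbb E|u_{i,w}|\le\sqrt d$. Fix codebooks for which all of this holds. Property 1 follows.

**Step 3: Privacy.** The first average in (6) is within $\zeta+t$ of one. This gives property 2, as well as
$$\sum_w|p_{i,x}(w)-g_x(u_{i,w})/K|\le\zeta+t.$$
Since $\int(\ell_x-e^\epsilon\ell_{x'})_+\,d\gamma\le\delta_{2a}(\epsilon)$, the second average is at most $\delta_{2a}(\epsilon)+(1+e^\epsilon)\zeta+t$. Therefore
$$\sum_w\big(p_{i,x}(w)-e^\epsilon p_{i,x'}(w)\big)_+\le\delta_{2a}(\epsilon)+2(1+e^\epsilon)(\zeta+t),$$
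which gives property 3. ∎

### B.3 Proof of Theorem 3

Pass to a subsequence on which $b/d\to R$. Fix $\varrho\in(0,1)$ with $\varrho^2>1-2^{-2R}$. It suffices to prove $f\le G_{\mu/\varrho}$. Indeed, for $R>0$ we may then let $\varrho^2$ decrease to $1-2^{-2R}$. For $R=0$, letting $\varrho\downarrow0$ would give $f=0$ on $(0,1]$, contradicting continuity and $f(0)=1$.

For any family of tests $\phi_x$ and any random input $X'$ coupled with $X$, privacy and Jensen's inequality give
$$1-\mathbb E\phi_X(\mathcal M(X))\ge f\big(\mathbb E\phi_X(\mathcal M(X'))\big)-o(1). \tag{7}$$

Let $y=Y/\sqrt d$. By Lemma 1, with probability $1-o(1)$,
$$\big||y|^2-1\big|\le d^{-1/4},\qquad\|y\|_\infty\le\eta:=\frac{\ln d}{\sqrt d}.$$
Modify the decoder to output $Y=(1,\dots,1)$ otherwise. These bounds now always hold, and the conclusions of Lemma 1 are unchanged.

**Step 1: Splitting the output.** Let $\tau=1/\ln d$ and $\Sigma_w=\mathbb E[yy^\top\mid W=w]$. Let $V_w$ be the span of the eigenvectors of $\Sigma_w$ with eigenvalue greater than $\tau$. Since $\operatorname{tr}\Sigma_w\le2$, we have $\dim V_w\le2/\tau$. Write $y=u+n$, with $u\in V_W$ and $n\perp V_W$.

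A unit eigenvector $v$ with eigenvalue $\theta>\tau$ satisfies $v=\theta^{-1}\mathbb E[y\langle y,v\rangle\mid W=w]$. Hence $\|v\|_\infty\le\eta/\sqrt\tau$. Expanding $u$ in these eigenvectors gives
$$\|u\|_\infty\le2\eta/\tau\to0.$$
Let $y'=u'+n'$ be an independent copy of $y$ given $W=w$. Summing over the remaining eigenvalues,
$$\mathbb E[\langle n,n'\rangle^2\mid W=w]=\sum_{\theta\le\tau}\theta^2\le2\tau. \tag{8}$$

**Step 2: The component $u$ is short.** Fix $s$ with $1-2^{-2R}<s<\varrho^2$. Let $Z\sim\gamma$, and let $Z_V$ be its projection onto a fixed subspace of dimension $k\le2\ln d$. Apply Markov's inequality to
$$\exp\Big(\frac\theta2\Big(|Z_V|^2-\frac{s}{1-s}|Z-Z_V|^2\Big)\Big),\qquad\theta=1-\frac1d.$$
This gives
$$\mathbb P(|Z_V|^2>s|Z|^2)\le d^{k/2}\Big(1+\frac{\theta s}{1-s}\Big)^{-(d-k)/2}=(1-s)^{d/2}e^{o(d)}.$$
There are $K=2^{(R+o(1))d}$ subspaces $V_w$, so the union of these events has $\gamma$-measure $o(1)$. By Lemma 1, $|u|\le\varrho$ with probability $1-o(1)$.

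**Step 3: The component $n$ acts as independent Gaussian noise.** Fix $\lambda\in\mathbb R$. For $z\in\{\pm1\}^d$, define
$$h_w(z)=\mathbb E\big[e^{\mathrm i\lambda\langle z,y\rangle}-e^{\mathrm i\lambda\langle z,u\rangle-\lambda^2|n|^2/2}\ \big|\ W=w\big].$$
Let $\xi'$ be a uniform sign vector independent of everything else. Uniformly over $|v|\le3$ with $\|v\|_\infty\le4\eta/\tau$,
$$\mathbb Ee^{\mathrm i\lambda\langle\xi',v\rangle}=\prod_j\cos(\lambda v_j)=e^{-\lambda^2|v|^2/2}+o(1).$$
Expand $|h_w(\xi')|^2$ using the two copies $y,y'$, and apply this estimate to $y-y'$, $y-u'$, $u-y'$ and $u-u'$. By orthogonality, the last three terms have the same leading expression, with signs $-,-,+$. Therefore
$$\mathbb E|h_w(\xi')|^2=\mathbb E\Big[e^{-\lambda^2|u-u'|^2/2}\Big(e^{-\lambda^2|n-n'|^2/2}-e^{-\lambda^2(|n|^2+|n'|^2)/2}\Big)\,\Big|\,W=w\Big]+o(1).$$
The difference in parentheses is at most $\lambda^2|\langle n,n'\rangle|$ in absolute value. By (8), the right side is at most $\lambda^2\sqrt{2\tau}+o(1)$, uniformly in $w$. Hence $h_W(\xi')\to0$ in probability.

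Privacy transfers this to the true input. Fix $\delta>0$, and apply (7) with $X'$ an independent copy of $X$ and
$$\phi_x(w)=\mathbf 1\{|h_w(\sqrt d\,x)|>\delta\}.$$
The argument of $f$ tends to zero and $f(0)=1$. Thus $h_W(\xi)\to0$ in probability, and in mean because $|h_w|\le2$.

Now $\xi$ and $y$ are independent given $W$, and $\langle\xi,y\rangle=\langle X,Y\rangle$. Lemma 1 therefore yields
$$\mathbb E\,e^{\mathrm i\lambda\langle\xi,u\rangle-\lambda^2|n|^2/2}\to e^{\mathrm i\lambda m-\lambda^2/2}. \tag{9}$$

**Step 4: Removing that noise.** Let $v=(\varrho^2-|u|^2)_+$, and let
$$S=\langle\xi,u\rangle+\sqrt v\,Z_0,$$
where $Z_0$ is an independent standard normal. Step 2 gives $|n|^2=v+1-\varrho^2+o_P(1)$. By (9), $\mathbb Ee^{\mathrm i\lambda S}\to e^{\mathrm i\lambda m-\lambda^2\varrho^2/2}$ for every $\lambda$. Hence $S\Rightarrow\mathcal N(m,\varrho^2)$.

For $t\in\mathbb R$, consider the tests
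$$\phi_x(w)=\mathbb P\big(\sqrt d\,\langle x,u\rangle+\sqrt v\,Z_0>t\mid W=w\big).$$
By the symmetry of $X$ and $Z_0$,
$$\mathbb E\phi_X(\mathcal M(X))=\mathbb P(S>t),\qquad\mathbb E\phi_X(\mathcal M(-X))=\mathbb P(S<-t).$$
Apply (7) with $X'=-X$ and pass to the limit:
$$\Phi\Big(\frac{t-m}{\varrho}\Big)\ge f\Big(\bar\Phi\Big(\frac{t+m}{\varrho}\Big)\Big).$$
As $t$ ranges over $\mathbb R$, this says $f\le G_{2m/\varrho}$. ∎

### B.4 Proof of Theorem 4

**Converse.** Give all users the same input. Together they form one $\sqrt N\nu$-GDP mechanism that uses $Nb$ bits and emulates $\mathcal G_{\sqrt N\mu}$. Post-processing on two opposite vertices gives $\nu\ge\mu$. If $R=\liminf b/d$ is finite, Theorem 3 gives
$$\mu^2\le\nu^2(1-2^{-2NR}).$$
This proves all the lower bounds.

**Achievability.** Let $\nu>\mu$. Fix $a\in(\mu/2,\nu/2)$ and $\kappa>0$, and set
$$L=L'=\ln d,\qquad K=\lceil e^{(1+2\kappa)J/N}\rceil.$$
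By (3), Theorem 2 applies. Property 2 gives $(\epsilon_0,0)$-DP with $\epsilon_0=2L+\ln4$. For $0\le\epsilon\le\epsilon_0$, property 3 gives $(\epsilon,\delta_\nu(\epsilon)+\zeta')$-DP, where $\zeta'=4e^{\epsilon_0}(\zeta+e^{-d^{1/4}})$. By (2) and (3),
$$\zeta'\le e^{-(1-o(1))L^2/(2a^2)},\qquad\delta_\nu(\epsilon_0)\ge e^{-(1+o(1))2L^2/\nu^2}.$$
Since $2a<\nu$, the ratio $\eta=\zeta'/\delta_\nu(\epsilon_0)$ tends to zero.

Each user now replaces the message by a uniform index with probability $\eta$. This adds at most $N\eta$ to the emulation error and preserves $(\epsilon_0,0)$-DP. For $\epsilon\le\epsilon_0$, the new value of $\delta$ is at most
$$(1-\eta)(\delta_\nu(\epsilon)+\zeta')\le\delta_\nu(\epsilon)-\eta\,\delta_\nu(\epsilon_0)+\zeta'=\delta_\nu(\epsilon).$$
Each message is therefore $\nu$-GDP. Taking $a$ close to $\nu/2$ and $\kappa$ small gives the stated cost.

Finally, let $\nu=\mu$ and $b/d\to\infty$. For each fixed $\mu'<\mu$, the construction emulates $\mathcal G_{\mu'}$ within the budget. After rescaling to unit variance, the two targets differ by at most $\sqrt N(\mu-\mu')$ in total variation. Let $\mu'\uparrow\mu$ sufficiently slowly. ∎

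### B.5 Proof of Theorem 5

Write $\epsilon=\nu^2/2$ in the GDP case. The minimizer defining $\Lambda$ is $I^*=\min\{\epsilon,\frac m2\sqrt{d/N}\}$, which tends to infinity. We have
$$2I^*\le\Lambda,\qquad m\sqrt{d/N}\le\Lambda=o(d).$$

**Achievability.** Fix $\kappa\in(0,1/4)$ and set
$$I=(1-\kappa)I^*,\quad a=\sqrt{2I},\quad L=I+a^{3/2},\quad L'=\ln a,\quad K=\lceil e^{(1+4\kappa)\Lambda}\rceil.$$
By (3), $\zeta\le\bar\Phi(\sqrt a)+1/a\to0$. Also $J=(1+o(1))m^2d/(4I)\to\infty$.

The first condition in (4) holds because $(1+\kappa)/(1-\kappa)<1+4\kappa$. The second holds because $2(L+L')\le\Lambda$ and $d^{1/3}\le4\kappa\Lambda$ for large $d$. Theorem 2 therefore gives emulation.

By property 2, Lemma 3 applies with $\theta=1/(2a)$ and pure privacy parameter $L+\ln(4a)=(1+o(1))I\le\epsilon$. The resulting GDP parameter is $(1+o(1))\sqrt{2I}\le\sqrt{2\epsilon}$.

**Converse.** Giving all users the same input replaces $(K,m,\epsilon,\Lambda)$ by $(K^N,\sqrt Nm,N\epsilon,N\Lambda)$. It therefore suffices to treat $N=1$. Suppose that $\ln K\le(1-\kappa)\Lambda$ along a subsequence, for some $\kappa\in(0,1)$.

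The singular parts of the decoder's $K$ output laws lie on a $\gamma$-null set. By Lemma 1, $Y$ falls in this set with probability $o(1)$, and we resample it from $\gamma$ when it does. Let $\pi(w)=\mathbb P(W=w)$. Given $W=w$, let $p_w$ be the density of $X$ with respect to the uniform law, and $q_w$ the density of $Y$ with respect to $\gamma$.

*Step 1: Typical densities.* Each of the following holds with probability $1-o(1)$.

(a) $\pi(W)\ge1/(Kd)$ and $|Y|^2\le2d$.

(b) $p_W(X)\le e^{\epsilon'}$, for some $\epsilon'=(1+o(1))\epsilon$.

(c) $\sum_w\pi(w)p_w(X)q_w(Y)\le d$.

Claim (a) follows from a union bound and Lemma 1.

Claim (b) is immediate under pure DP. Under GDP, take $\epsilon'=\nu^2/2+2\nu^{3/2}$. If $X$ and $W$ were independent, (b) would fail with probability at most $e^{-\epsilon'}$, by Markov's inequality. Average the DP inequality at level $\nu^2/2+\nu^{3/2}$ over two independent inputs. By (2), the true failure probability is at most $e^{-\nu^{3/2}}+\bar\Phi(\sqrt\nu)$.

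In (c), the sum is the joint density of $(X,Y)$, so the failure set has reference measure at most $1/d$. The target joint density $e^{m\langle x,y\rangle-m^2/2}$ has $L^2$ norm $e^{m^2/2}$. By Cauchy–Schwarz and emulation, the failure probability is at most $e^{m^2/2}/\sqrt d+o(1)$.

*Step 2: Rectangles.* Put
$$\epsilon_1=\min\{\epsilon',\Lambda\},\qquad n=\lceil\sqrt{\epsilon_1}\rceil,\qquad h=\epsilon_1/n,$$
so that $h\sim\sqrt{\epsilon_1}\to\infty$. By (a), $p_W(X)\le1/\pi(W)\le e^\Lambda$ for large $d$. Also $\mathbb P(p_W(X)\le e^{-h})\le e^{-h}$. Thus, with probability $1-o(1)$,
$$e^{-h}<p_W(X)\le e^{\epsilon_1},\qquad p_W(X)\,q_W(Y)\le Kd^2.$$
Consequently, the disjoint events
$$E_{w,i}=\big\{W=w,\ \ e^{(i-1)h}<p_w(X)\le e^{ih},\ \ q_w(Y)\le Kd^2e^{-(i-1)h},\ \ |Y|^2\le2d\big\},$$
for $0\le i\le n$, have total probability $1-o(1)$. Discard those with $\mathbb P(E_{w,i}\mid W=w)<e^{-h}$. This loses probability at most $(n+1)e^{-h}=o(1)$.

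Given a retained event, $X$ and $Y$ are independent. Their densities are at most $e^{I_1}$ and $e^{I_2}$, where
$$I_1=(i+1)h,\qquad I_2=\ln(Kd^2)-(i-2)h.$$
Uniformly over the retained events, and for large $d$,
$$I_1,I_2\ge0,\qquad I_1\le(1+o(1))\epsilon,\qquad I_1+I_2\le(1-\kappa/2)\Lambda.$$
Let $I=\min\{I_1,\epsilon\}$. The definition of $\Lambda$ as a minimum gives $I(\Lambda-I)\le m^2d/4$. Since $I_1\le(1+o(1))I$ and $I_2\le(1-\kappa/2)(\Lambda-I)$,
$$I_1I_2\le(1-\kappa/2+o(1))\,m^2d/4.$$

*Step 3: The inner product is too small.* Let $S=\langle X,Y\rangle=\langle\xi,Y\rangle/\sqrt d$. On every retained event, independence, Lemma 2 and Cauchy–Schwarz give
$$\mathbb E[S\mid E_{w,i}]\le2\sqrt{I_1I_2/d}\le m\sqrt{1-\kappa/2}+o(1),$$
$$\mathbb E[S^2\mid E_{w,i}]\le2+\frac{2e^2(I_1+1)(I_2+1)}{d}=O(1).$$
Both bounds persist when we condition on the union of the retained events. That union has probability $1-o(1)$, so by Lemma 1 the conditional law of $S$ tends to $\mathcal N(m,1)$. The second bound gives uniform integrability, so the conditional mean tends to $m$. This contradicts the first bound. ∎
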